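# A Minimax Theorem for Distributionally Robust Data Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A data seller has to decide which data points are valuable before learning the buyer's validation distribution. Distributionally robust data valuation addresses this by judging data on its worst-case performance over an uncertainty set, but it leaves open how much is lost by not knowing the buyer. We show that essentially nothing is lost. For every kernel, every set of inputs, and every convex uncertainty set on those inputs, one weighted subset serves all buyers at the worst-case rate attainable for the hardest buyer *known in advance*. This holds for convex Lipschitz losses without any spectral assumption. The overhead is constant for every polynomial rate and at most doubly logarithmic in general. We also give a polynomial-time construction whose size is an effective dimension, which improves the known coreset bound for ridge regression even without robustness. For noiseless labels, thresholding *model deviation* after a label-free warm start attains the corresponding guarantee without weights. Finally, not knowing the divergence or the radius costs a factor $\Theta(\log n/\log\log n)$ in subset size, while ignoring the labels can cost a polynomial factor.

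## 1. Introduction

A main use of data values is to decide which points to buy or keep. Classical values measure a point's effect on validation performance (Ghorbani & Zou, 2019; Jia et al., 2019), so they are tied to one validation distribution. In a data marketplace, the dataset is assembled first and the buyers arrive later.

Lin et al. (2024) proposed to value data by the *distributionally robust generalization error* (DRGE), the largest risk over a $\chi^2$-ball of possible buyers. They bounded the effect of one point on the DRGE by its *model deviation*, the distance that the trained model moves when the point is added. In their experiments, subsets with high model deviation often had low DRGE. Their bound concerns one point at a time, so it does not say how good a selected subset is or how large it must be.

One might expect such a subset to be large. Different buyers depend on different points, and an uncertainty set contains infinitely many buyers. Selecting for the center of a $\chi^2$-ball and changing measure loses a factor that grows with the radius. This leads to our question: *How much more data must a seller provide because the buyer is unknown?*

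We answer it with a minimax theorem. The seller chooses a few weighted points, and the buyer trains an ordinary regularized kernel model on them. We show that the choice of the buyer and the choice of the subset can be exchanged at almost no cost. The proof calls a known-buyer selector in several rounds, and each round squares the size of the part of the model that is still unaccounted for. A second argument, based on a concave price for using a point, gives explicit sizes and an efficient algorithm.

Our contributions are:

- Proving that the unknown-buyer and known-buyer selection errors have the same polynomial rates, for every kernel and convex uncertainty set (Theorem 3.2).
- Constructing, for arbitrary labels and convex losses, robust subsets whose size is the effective dimension of the hardest single buyer (Theorem 3.4 and Corollary 3.5).
- Giving a DRGE guarantee for unweighted selection by model deviation, and data values that serve all budgets (Theorem 3.6).
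- Determining the cost of not knowing the uncertainty set, and showing that the labels are needed (Theorem 4.1 and Proposition 4.2).

## 2. Setting and Preliminaries

**Data and learner.** The seller holds $(x_i,y_i)$ for $i=1,\dots,n$. A kernel has reproducing kernel Hilbert space (RKHS) $\mathcal H$, norm $\|\cdot\|$, and features $\Phi_i=\Phi(x_i)$ with $\|\Phi_i\|\le M_0$. Thus $f(x_i)=\langle f,\Phi_i\rangle$. The kernel is arbitrary and may be a neural tangent kernel (NTK). The loss at point $i$ is a convex function $\ell_i=\ell(\cdot,y_i):\mathbb R\to\mathbb R$. Fix $\lambda>0$. Given weights $w\in\mathbb R^n_+$, the buyer trains

$$f_w:=\operatorname*{argmin}_{f\in\mathcal H}\ \sum_i w_i\,\ell_i(f(x_i))+\lambda\|f\|^2 .$$

This minimizer is characterized by

$$2\lambda f_w=-\sum_i w_i\xi_i\Phi_i\quad\text{for some }\xi_i\in\partial\ell_i(f_w(x_i)).\tag{1}$$

A *weighted subset of size $m$* is a vector $w\ge0$ with at most $m$ nonzero entries.

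**Buyers.** A buyer is a probability vector $Q$ on the $n$ points. An *uncertainty set* $\mathcal Q$ is any nonempty compact convex set of buyers. An example is the $\chi^2$-ball $\{Q:n\sum_iQ_i^2-1\le\varepsilon\}$. Define

$$R_Q(f):=\sum_iQ_i\ell_i(f(x_i)),\qquad F_Q(f):=R_Q(f)+\lambda\|f\|^2 .$$

The DRGE is $R(f,\mathcal Q):=\max_{Q\in\mathcal Q}R_Q(f)$, and the robust objective is $F_{\mathcal Q}:=\max_{Q\in\mathcal Q}F_Q$. Lin et al. (2024) center their ball at the population, whereas our buyers reweight the seller's dataset. The size and error bounds in Sec. 3 have no explicit dependence on $n$, so this dataset may be a whole finite population. Sec. 3.2 also gives a guarantee at unseen inputs.

By the classical minimax theorem, some $q\in\mathcal Q$ satisfies $\min F_q=\min F_{\mathcal Q}$. The robust optimum then minimizes $F_q$, so it equals $f_q$.

**Spectra.** Let $\mu_1(Q)\ge\mu_2(Q)\ge\cdots$ be the eigenvalues of $\Sigma_Q:=\sum_iQ_i\,\Phi_i\otimes\Phi_i$. For $k\ge1$ and $\gamma>0$, put

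$$\tau_k(Q):=\frac1k\sum_{j>k}\mu_j(Q),\qquad d_{\rm eff}(\gamma):=\max_{Q\in\mathcal Q}\sum_j\frac{\mu_j(Q)}{\mu_j(Q)+\gamma},$$

and $\tau_k(\mathcal Q):=\max_{Q\in\mathcal Q}\tau_k(Q)$. Each of these quantities looks at one buyer at a time.

## 3. Data Selection Without a Known Buyer

Sec. 3.1 compares unknown and known buyers directly. Sec. 3.2 gives explicit subset sizes, and Sec. 3.3 removes the weights for noiseless labels.

### 3.1. The Minimax Theorem

The seller starts from a full-data model $f_q$ with $q\in\mathcal Q$, such as the robust optimum. The aim is a small subset that leaves no buyer much worse off than $f_q$ does.

**Definition 3.1.** The *selection error* of $\mathcal Q$ at budget $m\ge0$ is

$$E_m(\mathcal Q):=\sup_{\ell_1,\dots,\ell_n}\ \sup_{q\in\mathcal Q}\ \inf_{w}\ \max_{Q\in\mathcal Q}\big[F_Q(f_w)-F_Q(f_q)\big],$$

where the losses range over convex 1-Lipschitz functions and $w$ over weighted subsets of size $m$. The *known-buyer error* is $\bar E_m:=\sup_{Q\in\mathcal Q}E_m(\{Q\})$.

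For one buyer, $E_m(\{Q\})$ is the excess objective of the best subset chosen for that buyer, in the worst case over losses. In general, $E_m(\mathcal Q)$ bounds the excess robust objective $\inf_wF_{\mathcal Q}(f_w)-\min F_{\mathcal Q}$. Taking $Q=q$ shows that $\bar E_m\le E_m(\mathcal Q)$. Our main result is the converse.

**Theorem 3.2** (Minimax theorem for data selection). The following hold for all inputs, kernels, uncertainty sets, and $\lambda>0$.

(a) Suppose that $\bar E_m\le e(m)$ and $e(\lfloor m/2\rfloor)\le D\,e(m)$ for all $m\ge0$, where $D\ge1$. Then $E_m(\mathcal Q)\le8D^2e(m)$ for all $m$. In particular, for every $\beta>0$,

$$\sup_m\,(m+1)^\beta\bar E_m\ \le\ \sup_m\,(m+1)^\beta E_m(\mathcal Q)\ \le\ 8\cdot4^\beta\sup_m\,(m+1)^\beta\bar E_m .$$

(b) With no assumption on the rate, for all $m\ge0$ and $T\ge1$,

$$E_{Tm}(\mathcal Q)\le 8\bar E_m+2^{-2^T}M_0^2/\lambda .$$

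If $\bar E_m>0$, then $T=\lceil\log_2\log_2(M_0^2/(\lambda\bar E_m))\rceil$ gives $E_{Tm}(\mathcal Q)\le9\bar E_m$.

Appendix A.2 contains the proof. The constants do not involve the radius, the divergence, the dimension, or $n$. The comparison is with the true known-buyer error for the given inputs and kernel, so any worst-case rate proved for single buyers becomes a robust rate. Convexity cannot be dropped: each point mass can be served by one point, while serving all point masses requires accuracy everywhere.

### 3.2. Explicit Sizes in Polynomial Time

We first attach to each point a label-free *uniqueness* score. It measures how far the point is from a subspace shared by all buyers.

**Lemma 3.3** (Robust uniqueness). Let $k\ge1$ and $\tau>0$ with $\tau\ge\tau_k(\mathcal Q)$. There are a subspace $U\subseteq\mathcal H$ and scores $\rho_i>0$ such that

$$\dim U\le2k,\qquad \operatorname{dist}(\Phi_i,U)\le\rho_i,\qquad \max_{Q\in\mathcal Q}\sum_iQ_i\rho_i^2\le3k\tau.\tag{2}$$

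Given a reference model $h\in\mathcal H$, let $I_i:=\{t:\ell_i(t)\le\ell_i(h(x_i))\}$ be the interval of predictions that are at least as good as $h(x_i)$. The *shortfall* of a model $g$ is

$$\delta_i(g):=\operatorname{dist}(g(x_i),I_i),\qquad \delta_Q(g):=\Big(\sum_iQ_i\delta_i(g)^2\Big)^{1/2}.$$

For $L$-Lipschitz losses, $R_Q(g)\le R_Q(h)+L\delta_Q(g)$. For the squared loss $(t-y_i)^2$, we have $\sqrt{R_Q(g)}\le\sqrt{R_Q(h)}+\delta_Q(g)$.

**Theorem 3.4** (Robust subsets for arbitrary convex losses). Assume Equ. (2).

(a) For every $h\in\mathcal H$, there is a weighted subset $w$ of size $5k$ with $\|f_w\|\le\|h\|$ and
$$\max_{Q\in\mathcal Q}\delta_Q(f_w)\le5\|h\|\sqrt\tau .$$

(b) Let $h=f_q$ with $q\in\mathcal Q$. Put $G^2:=\sum_iq_i\xi_i^2$, where $\xi$ is given by Equ. (1) for $f_q$. There is a weighted subset $w$ of size $5k$ with $\|f_w\|\le\|h\|$ and
$$\max_{Q\in\mathcal Q}\delta_Q(f_w)\le\frac{15G\tau}{\lambda},\qquad \|f_w-h\|^2\le\frac{12G^2\tau}{\lambda^2}.$$

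The lemma is proved in Appendix A.3 and the theorem in Appendix A.4. Both proofs are deterministic constructions. Given $h$, the intervals $I_i$, and subgradients of the losses, they use one convex program over matrices, at most $16nk+1$ convex quadratic programs, and polynomially many linear-algebra operations. We assume that these subproblems are solved exactly.

**Corollary 3.5** (Subset size). Let $0<\eta\le1$.

- For the squared loss with arbitrary labels, a weighted subset of size $10\,d_{\rm eff}(\eta\lambda/90)+5$ achieves $F_{\mathcal Q}(f_w)\le(1+\eta)\min F_{\mathcal Q}$.
- For convex 1-Lipschitz losses, size $10\,d_{\rm eff}(\eta\lambda/15)+5$ achieves $F_{\mathcal Q}(f_w)\le\min F_{\mathcal Q}+\eta$.

For ridge regression with one known distribution, Kacham & Woodruff (2020) select $O(d_{\rm eff}(\lambda)/\eta)$ points. Since $d_{\rm eff}(\eta\lambda)\le d_{\rm eff}(\lambda)/\eta$, Corollary 3.5 recovers their bound for scalar labels and extends it to every uncertainty set. It is often much smaller. If $\mu_j(Q)\lesssim j^{-\beta}$ with $\beta>1$, the size improves from $\lambda^{-1/\beta}\eta^{-1}$ to $(\lambda\eta)^{-1/\beta}$. Under exponential decay, the dependence on $1/\eta$ improves from linear to logarithmic.

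**Unseen inputs.** Suppose that $\|\Phi(x)\|\le M_0$ everywhere and that the loss is $L$-Lipschitz. Then $G\le L$. By Theorem 3.4(b), the loss of $f_w$ exceeds that of $h$ by at most $4L^2M_0\sqrt\tau/\lambda$ at every input. This slower bound therefore also holds for the population DRGE of Lin et al. (2024).

### 3.3. Unweighted Selection by Model Deviation

Now take the squared loss and noiseless labels $y_i=f^*(x_i)$ with $\|f^*\|\le B$. For a set $S$ of points, let $K_S$ be its kernel matrix and $f_S$ its minimum-norm interpolant. With the NTK, this is the predictor through which Lin et al. (2024) analyze wide networks. The model deviation of point $i$ is $\mathcal M_i(S):=\|f_{S\cup\{i\}}-f_S\|$. Consider the following rule.

1. Choose $4k-1$ points such that $V(S):=\det K_S/\prod_{i\in S}\rho_i^2$ is positive and no exchange of one point more than doubles it. If the features span fewer than $4k$ dimensions, choose a basis instead.
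2. While some point has $\mathcal M_i(S)^2>B^2/k$, add any such point to $S$.

**Theorem 3.6** (DRGE of selection by model deviation). Assume Equ. (2). The rule stops with $|S|\le5k$ and
$$R(f_S,\mathcal Q)\le24B^2\tau .$$

See Appendix A.5 for the proof. For a single known buyer, the order $B^2\tau_k(Q)$ is the sharp sampling bound of Dolbeault et al. (2023). Theorem 3.6 attains the largest of these bounds for all buyers at once. The deviation has to be measured against the points selected so far. If every point has a duplicate, all leave-one-out deviations are zero.

**Data values for all budgets.** Run the rule for $k=1,2,4,\dots$, each time adding all previously selected points before Step 2. Give a point the value $1/k$ of the stage at which it first enters. The points of value at least $1/k$ number at most $10k$, and they satisfy the error bound of Theorem 3.6 for that $k$.

## 4. What the Seller Needs to Know

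The seller may not know the radius or the divergence either. Call $\mathcal Q$ *symmetric* if it is invariant under permutations of the points. This covers all $f$-divergence balls around the uniform distribution and all conditional value-at-risk sets.

**Theorem 4.1** (Cost of an unknown uncertainty set).

(a) Let $\Lambda\ge2$ be an integer with $\Lambda^\Lambda\ge n$, and let $k\ge1$ and $\tau_0>0$. At size $5k\Lambda$, the subsets in Theorems 3.4 and 3.6 can be chosen without knowing $\mathcal Q$. Their guarantees then hold simultaneously for all symmetric uncertainty sets, each with its own $\tau=\max\{\tau_k(\mathcal Q),\tau_0\}$. In Theorem 3.4(b), $q$ is taken to be uniform.

(b) For all positive integers $k,\Lambda,C$, there is a noiseless dataset with $n\le2k(7C\Lambda)^{4\Lambda}$ and $\|f^*\|=1$ that has the following property. For every $S$ with $|S|\le k\Lambda/2$, some $\chi^2$-ball $\mathcal Q$ has $R(g,\mathcal Q)>C\tau_k(\mathcal Q)$ under the squared loss for every $g\in\operatorname{span}\{\Phi_i:i\in S\}$.

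Appendix A.6 proves both parts. For fixed $k$, the overhead needed to retain the spectral guarantee is thus $\Theta(\log n/\log\log n)$, and $\chi^2$-balls of unknown radius already force it.

Some validation-free values, such as volume (Xu et al., 2021), use only the inputs. A standard hidden-coordinate argument shows that such values cannot give our guarantees.

**Proposition 4.2** (Labels are needed). Take $n=2m$ orthonormal features, the squared loss, and the $\chi^2$-ball of radius $\varepsilon\le n-1$. Suppose that $m$ points are chosen without seeing labels, possibly at random, and that any learner is trained on them. For some $f^*$ of norm one, the expected DRGE is at least $\frac14\sqrt{\varepsilon/m}$.

On this dataset $\tau_k(\mathcal Q)\le1/k$, so Theorem 3.6 gives $O(1/m)$ for every radius. A label-free seller who knew $Q$ would also get $O(1/m)$, by taking its $m$ heaviest points.

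Finally, the spectral bounds are close to optimal on each dataset, even against a seller who knows both the buyer and the labels.

**Proposition 4.3** (Lower bound for a known buyer). Fix any inputs, kernel, buyer $Q$, and $1\le m\le n$. Let $p=\lceil8m\ln(en/m)\rceil$ and suppose that $\mu:=\mu_p(Q)>0$. Under the squared loss:

- There are noiseless labels with $\|f^*\|=1$ such that $R_Q(g)\ge\mu/2$ for every $g$ spanned by $m$ features.
- There are labels such that $F_Q(g)\ge(1+\frac{\mu}{2\lambda})\min F_Q>0$ for every such $g$.

Both propositions are proved in Appendix A.7. Suppose that $\tau_k(\mathcal Q)\lesssim\max_Q\mu_k(Q)$, which holds when $\max_Q\mu_k(Q)\asymp k^{-\beta}$ with $\beta>1$. Then Theorem 3.6 and the squared-loss part of Corollary 3.5 are optimal up to constants and a logarithmic factor in size.

## 5. Related Work

**Robust valuation and selection.** The DRGE utility, model deviation, and the link between value and uniqueness come from Lin et al. (2024). Tanaka et al. (2025) select subsets by minimizing an upper bound on worst-case error under covariate shift. Huang et al. (2022) construct coresets for Wasserstein robust optimization. We know of no earlier comparison between the optimal robust and known-buyer selection errors.

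**Coresets and quadrature.** Label-dependent selection for a fixed learner is studied by Boutsidis et al. (2013), Kacham & Woodruff (2020), Hanneke et al. (2025), and Borodow (2026), each for one evaluation distribution. The lower bound of Kacham & Woodruff is a worst case over spectra, so it is consistent with Corollary 3.5. The known-buyer problem used in our reduction is a form of positively weighted kernel quadrature (Hayakawa et al., 2022; Neumayer et al., 2026).

**Kernel interpolation.** For interpolation, model deviation equals the $f/P$-greedy criterion. The bounds of Wenzel et al. (2023) and Santin et al. (2023) for that rule have order $m^{-1/2}$ in the uniform norm, regardless of smoothness. Their faster $f$-greedy rates correspond to the case of Theorem 3.6 in which $\mathcal Q$ contains all distributions. Step 1 of our rule is the maximum-volume argument of Neumayer & Ullrich (2026), applied to rescaled features.

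**Techniques.** The repeated squaring in Theorem 3.2 was suggested by iterations in the duality theory of metric entropy (Artstein et al., 2004). Lemma 3.3 uses the convex relaxation familiar from fair PCA (Samadi et al., 2018). Theorem 3.4 combines a concave penalty in the style of Zhang (2010), reweighted $\ell_1$ steps (Candès et al., 2008), and Carathéodory-type elimination.

## 6. Conclusion and Future Work

A seller who sees the labels and knows a convex set containing the buyer can select data at the rate of the hardest known buyer. Three questions remain open. 1) We do not know whether the doubly logarithmic factor in Theorem 3.2(b) is necessary. 2) For noisy labels our subsets carry weights, and it would be useful to know when these can be removed. 3) Our results reach neural networks only through their kernels, and the corresponding question for feature learning is untouched.

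## A. Theoretical Results

### A.1. From Linear Constraints to Weighted Subsets

Fix convex losses and a reference model $h$. Each $I_i$ is a closed interval containing $h(x_i)$. Each finite endpoint $z$ of $I_i$ gives a constraint $\langle g,\psi_j\rangle\ge b_j$. We take $(\psi_j,b_j)=(\Phi_i,z)$ for a left endpoint and $(\psi_j,b_j)=(-\Phi_i,-z)$ for a right endpoint.

Let $\mathcal J$ index these constraints, so $|\mathcal J|\le2n$, and let $i(j)$ be the point of constraint $j$. The model $h$ satisfies every constraint, and

$$\delta_i(g)=\sum_{j:\,i(j)=i}\big(b_j-\langle g,\psi_j\rangle\big)_+ ,\tag{3}$$

with at most one nonzero term. For $a\in\mathbb R^{\mathcal J}$, write $g_a:=\sum_ja_j\psi_j$.

**Lemma A.1.**

(i) Suppose that $a\ge0$ and $\langle g_a,\psi_j\rangle<b_j$ whenever $a_j>0$. Then $\|g_a\|\le\|h\|$, and $g_a=f_w$ for a weighted subset $w$ of size $|\operatorname{supp}a|$.

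(ii) Suppose that $h=f_q$, with $\xi$ as in Equ. (1). Then $h=g_a$ for some $a\ge0$ supported on constraints that are tight at $h$, with $\sum_{j:\,i(j)=i}a_j=q_i|\xi_i|/(2\lambda)$ for every $i$.

*Proof.* (i) We have $\langle g_a,h-g_a\rangle\ge\sum_ja_j(b_j-\langle g_a,\psi_j\rangle)\ge0$, which gives the norm bound.

At most one constraint per point is violated, so at most one per point lies in the support of $a$. Let $a_j>0$ and $i=i(j)$, and pick $\xi_i\in\partial\ell_i(g_a(x_i))$. If $j$ comes from a left endpoint, then $g_a(x_i)<h(x_i)$ and $\ell_i(g_a(x_i))>\ell_i(h(x_i))$, so $\xi_i<0$. For a right endpoint, likewise $\xi_i>0$. Set $w_i=2\lambda a_j/|\xi_i|$ at these points and $w_i=0$ elsewhere. Then $g_a$ satisfies Equ. (1).

(ii) If $\xi_i<0$, then $\ell_i(t)>\ell_i(h(x_i))$ for all $t<h(x_i)$, so $h(x_i)$ is the left endpoint of $I_i$. If $\xi_i>0$, it is the right endpoint. Put the coefficient $q_i|\xi_i|/(2\lambda)$ on that constraint and use Equ. (1). □

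### A.2. Proof for Theorem 3.2

We show that for all $r\ge2$ and all budgets $m_1,\dots,m_T\ge0$,

$$E_{m_1+\dots+m_T}(\mathcal Q)\le2\sum_{t=1}^Tr^{2-t}\bar E_{m_t}+2^{-2^T}M_0^2/\lambda.\tag{4}$$

Part (b) is the case $r=2$ and $m_t=m$. For part (a), take $r=2D$ and $m_t=\lfloor m/2^t\rfloor$. Then $\sum_tm_t\le m$ and $\bar E_{m_t}\le D^te(m)$. Letting $T\to\infty$ gives $E_m(\mathcal Q)\le2r^2e(m)=8D^2e(m)$. For $e(m)=c(m+1)^{-\beta}$, we may take $D=2^\beta$.

To prove Equ. (4), fix convex 1-Lipschitz losses and $q\in\mathcal Q$, and form the constraints for $h=f_q$. Define

$$\mathcal C:=\{u\in\mathbb R^{\mathcal J}:\text{ for some }Q\in\mathcal Q,\ 0\le u_j\le Q_{i(j)}\text{ for all }j\},$$

$$\mathcal N(v):=\max_{u\in\mathcal C}\langle u,v\rangle=\max_{Q\in\mathcal Q}\sum_jQ_{i(j)}(v_j)_+ .$$

The set $\mathcal C$ is compact and convex because $\mathcal Q$ is, and $\mathcal N$ is subadditive. For $u\in\mathcal C$, we have $g_u=\sum_i\alpha_i\Phi_i$ with $|\alpha_i|\le Q_i$, since $\alpha_i$ is a difference of two numbers in $[0,Q_i]$. In particular, $\|g_u\|\le M_0$.

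**Lemma A.2** (One call to a known buyer). For every $u\in\mathcal C$ and $m\ge0$, there is $u'\ge0$ with $\operatorname{supp}u'\subseteq\operatorname{supp}u$, $|\operatorname{supp}u'|\le m$, and $\|g_u-g_{u'}\|^2\le4\lambda\bar E_m$.

*Proof.* Take $Q$ and $\alpha$ as above. Set $\tilde y_i=\alpha_i/Q_i\in[-1,1]$, with $\tilde y_i=0$ if $Q_i=0$. Within this proof, consider buyer $Q$ with the hinge losses $t\mapsto(c_0-\tilde y_it)_+$, where $c_0=M_0^2/(2\lambda)$.

For these losses, $F_Q(f)\ge c_0-\langle f,g_u\rangle+\lambda\|f\|^2$. Equality holds at $f^\circ=g_u/(2\lambda)$, because $|f^\circ(x_i)|\le c_0$. Hence

$$F_Q(f)-F_Q(f^\circ)\ge\lambda\|f-f^\circ\|^2 .$$

By the definition of $\bar E_m$, it follows that $\inf_w\|2\lambda f_w-g_u\|^2\le4\lambda\bar E_m$ over weighted subsets of size $m$.

By Equ. (1), $2\lambda f_w$ is a nonnegative combination of at most $m$ of the vectors $\tilde y_i\Phi_i$. If $\tilde y_i\ne0$, this vector is a positive multiple of some $\psi_j$ with $u_j>0$. So $2\lambda f_w=g_{u'}$ for some $u'\ge0$ that meets both support conditions. All such $g_{u'}$ together form a finite union of closed cones, so their distance to $g_u$ is attained. □

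**The invariant.** Put $A_t:=r^{-t}2^{-2^t}/\lambda$. Then $A_0=1/(2\lambda)$ and $A_{t-1}^2/A_t=r^{2-t}/\lambda$. After round $t$, we maintain a set $S\subseteq\mathcal J$, levels $c\le b$, and vectors $s,u\ge0$ such that:

1. $|S|\le m_1+\dots+m_t$, $\operatorname{supp}s\subseteq S$, and $u\in A_t\mathcal C$.
2. The model $z:=g_{s+u}$ has $\langle z,\psi_j\rangle\ge c_j$ for all $j$, with equality on $\operatorname{supp}(s+u)$.
3. $\mathcal N(b-c)\le2\sum_{l=1}^tr^{2-l}\bar E_{m_l}$.

Thus $s$ is the sparse part of the model and $u$ is a small dense remainder. For $t=0$, take $S=\emptyset$, $s=0$, $c=b$, and $u$ from Lemma A.1(ii). Since $|\xi_i|\le1$, we have $u\in A_0\mathcal C$.

**Round $t$.** Apply Lemma A.2 to $u/A_{t-1}$ with budget $m_t$, and multiply the result by $A_{t-1}$ to get $u'$. Put $S^+=S\cup\operatorname{supp}u'$ and $a'=s+u'$. Consider the convex function

$$J(a):=\|g_a-z\|^2+2\sum_ja_j\big(\langle z,\psi_j\rangle-c_j\big).$$

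It is nonnegative for $a\ge0$. The vector $a'$ is supported on tight constraints, so

$$J(a')=\|g_u-g_{u'}\|^2\le4\lambda\bar E_{m_t}A_{t-1}^2.\tag{5}$$

Minimize $J$ over all $a^+=s^++u^+$ with $s^+\ge0$ supported on $S^+$ and $u^+\in A_t\mathcal C$. To see that a minimizer exists, map $a$ linearly to the pair $\big(g_a,\sum_ja_j(\langle z,\psi_j\rangle-c_j)\big)$. The image of the feasible set is a finitely generated cone plus a compact set, so it is closed. Its second coordinate is nonnegative, so $J$ is a coercive function of the pair on this image.

Let $v_j:=c_j-\langle g_{a^+},\psi_j\rangle$, so that $\nabla J(a^+)=-2v$. The optimality conditions give two facts.

- Optimality in $s^+$ gives $v_j\le0$ on $S^+$, and $v_j=0$ when $s_j^+>0$.
- Optimality in $u^+$ says that $u^+$ maximizes $\langle\cdot,v\rangle$ over $A_t\mathcal C$. Hence $\langle u^+,v\rangle=A_t\mathcal N(v)$. Also $v_j\ge0$ when $u_j^+>0$, because $\mathcal C$ is closed under setting a coordinate to zero.

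Since $a'\ge0$ is supported on $S^+$, we have $\langle v,a'\rangle\le0$. Convexity of $J$ now yields

$$J(a')\ge J(a^+)-2\langle v,a'-a^+\rangle\ge2\langle v,a^+\rangle=2A_t\,\mathcal N(v).$$

With Equ. (5), this gives

$$\mathcal N(v)\le2\lambda\bar E_{m_t}A_{t-1}^2/A_t=2r^{2-t}\bar E_{m_t}.$$

Set $c_j^+=c_j-(v_j)_+$. The model $g_{a^+}$ satisfies all constraints at the levels $c^+$. Equality holds wherever $v_j\ge0$, and this includes $\operatorname{supp}a^+$. Moreover, $\mathcal N(b-c^+)\le\mathcal N(b-c)+\mathcal N(v)$. So $(S^+,c^+,s^+,u^+)$ satisfies the invariant.

**Removing the remainder.** After round $T$, fix $\zeta>0$. Let $g$ have minimum norm subject to $\langle g,\psi_j\rangle\ge c_j-\zeta$ for all $j\in S$. By the Karush–Kuhn–Tucker conditions, $g=g_a$ with $a\ge0$ supported on $S$, and $a_j>0$ implies $\langle g,\psi_j\rangle=c_j-\zeta<b_j$. Lemma A.1(i) shows that $g=f_w$ for a weighted subset of size $|S|$, and that $\|g\|\le\|h\|$.

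The model $z$ is feasible for this problem, so $\langle g,z-g\rangle\ge0$. Tightness on $\operatorname{supp}s$ gives $\langle g_s,z-g\rangle\le\zeta\|s\|_1$. Therefore

$$\|z-g\|^2\le\langle g_s+g_u,z-g\rangle\le\zeta\|s\|_1+M_0A_T\|z-g\| ,$$

and $\limsup_{\zeta\to0}\|z-g\|\le M_0A_T$. For every $Q\in\mathcal Q$, the norm bound, the Lipschitz property, and Equ. (3) give

$$F_Q(g)-F_Q(h)\le\sum_iQ_i\delta_i(g)\le\sum_iQ_i\delta_i(z)+M_0\|z-g\|\le\mathcal N(b-c)+M_0\|z-g\| .$$

Letting $\zeta\to0$ proves Equ. (4). □

### A.3. Proof for Lemma 3.3

Work in the span of the features, and let $\mathcal W=\{W:0\preceq W\preceq I,\ \operatorname{tr}W\le k\}$. By Ky Fan's principle,

$$k\tau_k(Q)=\min_{W\in\mathcal W}\operatorname{tr}\big(\Sigma_Q(I-W)\big).\tag{6}$$

The trace is affine in each of $Q$ and $W$. By the minimax theorem, one $W\in\mathcal W$ makes it at most $k\tau_k(\mathcal Q)$ for all $Q\in\mathcal Q$. Let $U$ be spanned by the eigenvectors of $W$ with eigenvalue above $1/2$, and let $\Pi_U$ be the projection onto $U$. Then $\dim U\le2k$ and $I-\Pi_U\preceq2(I-W)$, so

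$$\max_{Q\in\mathcal Q}\sum_iQ_i\operatorname{dist}(\Phi_i,U)^2\le2k\tau_k(\mathcal Q).\tag{7}$$

Take $\rho_i^2=\operatorname{dist}(\Phi_i,U)^2+k\tau$. □

### A.4. Proofs for Theorem 3.4 and Corollary 3.5

**Lemma A.3.** Let $\dim U\le2k$, and let $\psi_1,\dots,\psi_{4k}$ be within distance $1$ of $U$. There are orthonormal $\Delta^1,\dots,\Delta^{2k}\in\mathbb R^{4k}$ with $g_{\Delta^l}\perp U$ for all $l$ and $\sum_l\|g_{\Delta^l}\|^2\le4k$.

*Proof.* Choose them in the kernel of $\Delta\mapsto\Pi_Ug_\Delta$, which has dimension at least $2k$. On this kernel, $g_\Delta=\sum_j\Delta_j(I-\Pi_U)\psi_j$. The latter map has squared Hilbert–Schmidt norm at most $4k$. □

*Proof of Theorem 3.4.* If $h=0$ or $\mathcal J=\emptyset$, take $w=0$. Otherwise, divide each pair $(\psi_j,b_j)$ by $\rho_{i(j)}$, so that $\operatorname{dist}(\psi_j,U)\le1$. This rescaling does not affect Lemma A.1(i).

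For $\theta>0$, define the concave price $\pi(t):=\int_0^t\max\{2\theta-3x,\theta\}\,dx$. For $a\ge0$, define the potential

$$\Psi(a):=\|g_a-h\|^2+2\sum_ja_j\big(\langle h,\psi_j\rangle-b_j\big)+2\sum_j\pi(a_j).$$

All three terms are nonnegative. Write $v_j(a):=b_j-\langle g_a,\psi_j\rangle$.

**Initialization.** We choose $\theta$ and $a$ with $\Psi(a)\le k\theta^2$. For part (a), take $a=0$ and $\theta=\|h\|/\sqrt k$. For part (b), take the rescaled vector $a$ of Lemma A.1(ii). By Cauchy–Schwarz and Equ. (2),

$$A:=\|a\|_1=\sum_i\frac{q_i|\xi_i|\rho_i}{2\lambda}\le\frac{G\sqrt{3k\tau}}{2\lambda}.$$

Take $\theta=4A/k$. The first two terms of $\Psi(a)$ vanish and $\pi(t)\le2\theta t$, so $\Psi(a)\le4\theta A=k\theta^2$.

Each round now consists of the following two steps.

**Step 1: refit.** Replace each $\pi(a_j)$ by its tangent at the current $a_j$, and minimize the resulting convex quadratic over the nonnegative orthant. A minimizer exists because $\pi'\ge\theta$. By concavity of $\pi$, the potential does not increase. Since $\theta\le\pi'\le2\theta$, the optimality conditions at the new $a$ give

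$$v_j(a)\le2\theta\ \text{ for all }j,\qquad v_j(a)\ge\theta\ \text{ if }a_j>0.\tag{8}$$

**Step 2: eliminate.** Call $j$ *small* if $0<a_j<\theta/3$. While at least $4k$ indices are small, Lemma A.3 gives a unit vector $\Delta$ supported on small indices with $g_\Delta\perp U$ and $\|g_\Delta\|^2\le2$. Choose its sign so that $\langle\nabla\Psi(a),\Delta\rangle\le0$. Move to $a+t\Delta$, where $t>0$ is the first time that a small coordinate reaches $0$ or $\theta/3$. On $[0,\theta/3]$ we have $2\pi(x)=4\theta x-3x^2$, so

$$\Psi(a+t\Delta)\le\Psi(a)+t^2\big(\|g_\Delta\|^2-3\big)\le\Psi(a)-t^2 .$$

Every move reduces the number of small indices, so there are at most $|\mathcal J|$ moves. No move enlarges the support.

**Stopping.** Stop after the first round in which Step 2 lowers $\Psi$ by at most $\theta^2/(8|\mathcal J|)$. Since $0\le\Psi\le k\theta^2$, this takes at most $8|\mathcal J|k+1\le16nk+1$ rounds.

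In the last Step 2, the total displacement of $g_a$ is orthogonal to $U$. Summing over the moves, its norm is at most

$$\sqrt2\sum t\le\Big(2|\mathcal J|\sum t^2\Big)^{1/2}\le\theta/2 .$$

So each $v_j$ changes by at most $\theta/2$. By Equ. (8), the final $a$ has $v_j(a)\le5\theta/2$ for all $j$, and $v_j(a)\ge\theta/2>0$ on its support.

**Conclusion.** Fewer than $4k$ indices are small. Every other index in the support contributes at least $2\pi(\theta/3)=\theta^2$ to $\Psi$, so there are at most $k$ of them. By Lemma A.1(i), $g_a=f_w$ for a weighted subset of size $5k$, and $\|f_w\|\le\|h\|$.

Undoing the rescaling in Equ. (3) gives $\delta_i(f_w)\le\frac52\theta\rho_i$. Hence $\delta_Q(f_w)\le\frac52\theta\sqrt{3k\tau}$ for every $Q\in\mathcal Q$. This is at most $5\|h\|\sqrt\tau$ in part (a) and at most $15G\tau/\lambda$ in part (b). In part (b), we also have $\|f_w-h\|^2\le\Psi(a)\le16A^2/k\le12G^2\tau/\lambda^2$. □

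*Proof of Corollary 3.5.* Given $\gamma>0$, let $k=\max\{1,\lceil2d_{\rm eff}(\gamma)\rceil\}$. Each $\Sigma_Q$ has at most $k$ eigenvalues above $\gamma$. Every other eigenvalue satisfies $\mu_j\le2\gamma\mu_j/(\mu_j+\gamma)$. Thus $\tau_k(\mathcal Q)\le\gamma$.

Apply Theorem 3.4(b) to the robust optimum $h$ with $\tau=\gamma$. The size is $5k\le10d_{\rm eff}(\gamma)+5$, and the regularization term does not increase.

For 1-Lipschitz losses, $G\le1$, so $\gamma=\eta\lambda/15$ suffices. For the squared loss, $G\le2\sqrt{R(h,\mathcal Q)}$, so $R(f_w,\mathcal Q)\le(1+30\gamma/\lambda)^2R(h,\mathcal Q)$. With $\gamma=\eta\lambda/90$, this factor is $(1+\eta/3)^2\le1+\eta$. □

### A.5. Proof for Theorem 3.6

Let $P_S(i):=\operatorname{dist}(\Phi_i,\operatorname{span}\{\Phi_j:j\in S\})$, and let $S_0$ be the set from Step 1. Following Neumayer & Ullrich (2026), we first show that $P_{S_0}(i)^2\le8\rho_i^2$.

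We may assume that $P_{S_0}(i)>0$. Let $\Gamma$ be the Gram matrix of the $4k$ vectors $\Phi_j/\rho_j$ with $j\in S_0\cup\{i\}$. Then $\det\Gamma=V(S_0)P_{S_0}(i)^2/\rho_i^2$. Each principal minor of order $4k-1$ is at most $2V(S_0)$, so

$$\operatorname{tr}\Gamma^{-1}\le8k\rho_i^2/P_{S_0}(i)^2 .$$

On the other hand, the vectors of Lemma A.3 give

$$\operatorname{tr}\Gamma^{-1}\ge\sum_{l=1}^{2k}\langle\Delta^l,\Gamma^{-1}\Delta^l\rangle\ge\sum_{l=1}^{2k}\frac1{\langle\Delta^l,\Gamma\Delta^l\rangle}\ge\frac{(2k)^2}{4k}=k .$$

This proves the claim.

The interpolant $f_S$ is the orthogonal projection of $f^*$ onto the span of the selected features. One Gram–Schmidt step therefore gives

$$\|f_{S\cup\{i\}}\|^2=\|f_S\|^2+\mathcal M_i(S)^2,\qquad|y_i-f_S(x_i)|=\mathcal M_i(S)\,P_S(i).$$

Since $\|f_S\|\le B$, the first identity shows that Step 2 adds at most $k$ points. At termination, $P_S(i)\le P_{S_0}(i)$, so the second identity gives $(y_i-f_S(x_i))^2\le8\rho_i^2B^2/k$ for all $i$. Averaging over $Q$ and using Equ. (2) gives $R_Q(f_S)\le24B^2\tau$. The error bound and the count of added points are unchanged if Step 2 starts from any superset of $S_0$. □

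### A.6. Proof for Theorem 4.1

**Part (a).** The constructions use $\mathcal Q$ only through $(U,\rho)$, and every symmetric uncertainty set contains the uniform distribution. It suffices to find one pair $(U,\rho)$ that satisfies Equ. (2), with $k\Lambda$ in place of $k$, for every symmetric $\mathcal Q$.

For $j=1,\dots,\Lambda$, put $m_j=\min\{\Lambda^j,n\}$ and $\mathcal Q_j=\{Q:\max_iQ_i\le1/m_j\}$. Let $Q^j$ maximize $\tau_k$ on $\mathcal Q_j$, and let $U_j$ be the subspace of Equ. (7) for $\mathcal Q_j$. Set $U=\sum_jU_j$ and $\kappa_i=\operatorname{dist}(\Phi_i,U)^2$. Then $\dim U\le2k\Lambda$.

For $1\le m\le n$, let $j(m)$ be the least $j$ with $m_j\ge m$. Then $m_{j(m)}\le\Lambda m$. Any $m$ points lie in a set of $m_{j(m)}$ points, and the uniform distribution on that set belongs to $\mathcal Q_{j(m)}$. So the average of $\kappa_i$ over any $m$ points is at most $2k\Lambda\,\tau_k(Q^{j(m)})$.

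Now let $\mathcal Q$ be symmetric and $Q\in\mathcal Q$. Write $Q$ as a mixture, with weights $\omega_m$, of the uniform distributions on its $m$ heaviest points. Put $Q'=\sum_m\omega_mQ^{j(m)}$. The function $\tau_k$ is concave by Equ. (6), so

$$\sum_iQ_i\kappa_i\le2k\Lambda\sum_m\omega_m\tau_k(Q^{j(m)})\le2k\Lambda\,\tau_k(Q').$$

Any $l$ coordinates of $Q'$ sum to at most $\sum_m\omega_m\min\{1,l/m\}$, which is the sum of the $l$ largest coordinates of $Q$. Thus $Q$ majorizes $Q'$. A vector majorized by $Q$ is a convex combination of permutations of $Q$ (Rado, 1952), so $Q'\in\mathcal Q$. The scores $\rho_i^2=\kappa_i+k\Lambda\tau_0$ therefore have the required property.

**Part (b).** Let $r=7C\Lambda$, and take orthonormal vectors $e_{j,l}$ for $1\le j\le\Lambda$ and $1\le l\le k$. Block $j$ consists of $r^{4j}$ copies of each feature $r^{-j/2}e_{j,l}$. Then $n\le2kr^{4\Lambda}$. Let $f^*=(k\Lambda)^{-1/2}\sum_{j,l}e_{j,l}$.

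If $|S|\le k\Lambda/2$, some block $j$ contains at most $k/2$ points of $S$. Every $g$ spanned by $S$ then vanishes on at least half of this block. Let $\mathcal Q=\{Q:\sum_iQ_i^2\le1/(kr^{4j})\}$. This $\chi^2$-ball contains the uniform distribution on block $j$, so

$$R(g,\mathcal Q)\ge\frac{r^{-j}}{2k\Lambda}.$$

By Cauchy–Schwarz, each $Q\in\mathcal Q$ gives block $t<j$ mass at most $r^{2(t-j)}$. In Equ. (6), take $W$ to be the projection onto the span of block $j$. This yields

$$k\tau_k(Q)\le\sum_{t<j}r^{-t}r^{2(t-j)}+r^{-j-1}\le3r^{-j-1}.$$

Hence $C\tau_k(\mathcal Q)\le3r^{-j}/(7k\Lambda)<R(g,\mathcal Q)$. □

### A.7. Proofs for Propositions 4.2 and 4.3

*Proof of Proposition 4.2.* Let $f^*=\pm\Phi_j$ with a uniformly random index and sign. With probability at least $1/2$, point $j$ is not selected. All observed labels are then zero, so the squared error at $x_j$, averaged over the sign, is at least $1$.

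The ball contains the buyer who gives point $j$ the mass $(1+\sqrt{\varepsilon(n-1)})/n$ and is uniform elsewhere. This mass is at least $\frac12\sqrt{\varepsilon/m}$. The bound therefore holds on average over $f^*$, and hence for some $f^*$. □

*Proof of Proposition 4.3.* Let $Z$ be the span of the top $p$ eigenvectors of $\Sigma_Q$, and let $z$ be a standard Gaussian vector in $Z$. For a fixed $m$-dimensional subspace of $Z$ with projection $\Pi$, Markov's inequality gives

$$\mathbb P\big(\|\Pi z\|^2\ge\|z-\Pi z\|^2\big)\le\mathbb E\,e^{(\|\Pi z\|^2-\|z-\Pi z\|^2)/4}=3^{m/2}(2/3)^{p/2}.$$

There are at most $(en/m)^m$ sets of $m$ features. The projection onto $Z$ of each of their spans lies in an $m$-dimensional subspace. By the choice of $p$, we have $(en/m)^m3^{m/2}(2/3)^{p/2}<1$. A union bound therefore gives a unit vector $h\in Z$ with $\|\Pi_Z(g-h)\|^2\ge1/2$ for every $g$ spanned by $m$ features.

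For the first claim, take $f^*=h$. Then $R_Q(g)=\langle g-h,\Sigma_Q(g-h)\rangle\ge\mu/2$.

For the second claim, take the labels of the function $h+\lambda\Sigma_Q^{-1}h$, where the inverse is taken on $Z$. Then $h$ minimizes $F_Q$, and

$$0<F_Q(h)=\lambda^2\langle h,\Sigma_Q^{-1}h\rangle+\lambda\le\frac{\lambda(\lambda+\mu)}{\mu}.$$

Also $F_Q(g)-F_Q(h)=\langle g-h,(\Sigma_Q+\lambda I)(g-h)\rangle\ge(\mu+\lambda)/2$. Dividing by $F_Q(h)$ gives a relative excess of at least $\mu/(2\lambda)$. □
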